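\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Fixed Noisy Echo State Network\\ Is a Universal Reservoir Computer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universality theorems for echo state networks concern classes of networks: a harder task or a smaller tolerance calls for a larger device. For continuous deterministic reservoirs of finite dimension this cannot be avoided. We show that it can be avoided in stochastic reservoir computing, where the readout acts on the probabilities of the outcomes. Consider the standard $\tanh$ network with Gaussian noise of any positive strength and with more neurons than input channels. For almost every choice of its weights, this one network approximates every fading memory functional uniformly and to any accuracy. Only the linear readout depends on the task. For scalar inputs, two neurons are therefore enough. A single neuron with feedback weight $a$, input weight $b$ and noise variance $\sigma^2$ is universal if $0<|b|<\min(|a|,\sigma^2)$, and is not universal if $|b|\ge|a|$ or $|b|>2\sigma^2$. We also prove a lower bound on the number of runs that a device of fixed size requires.
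\end{abstract}

A reservoir computer (RC) drives a fixed dynamical system with an input sequence and trains only a readout of that system. Its appeal for hardware is that one device can serve many tasks. The usual universality theorems promise less than this. They show that for each target and tolerance there is a suitable echo state network (ESN) \cite{GO18,GO21}, or that a sufficiently large random ESN is suitable \cite{GGO23,LY}. In both cases the reservoir has to grow as the tolerance shrinks.

Reservoirs that serve all tasks at once are called strongly universal. They have been built from signatures and Volterra series \cite{CGGOT,GGO22}, and they need state spaces of unbounded or infinite dimension to reach arbitrary accuracy. Sugiura et al.\ \cite{Sugiura} showed that a deterministic reservoir with finite-dimensional output cannot both have fading memory and separate all inputs, and they obtained universality in finite dimension by giving up fading memory. Recently Ehlers et al.\ \cite{atom} proved universality for a single atom in front of a mirror. That device has one active component, and its accuracy is raised by changing a geometric parameter.

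Ehlers, Nurdin and Soh \cite{ENS} proposed stochastic RCs as a route to compact hardware. A stochastic RC is run many times on the same input, and the readout is trained on the probabilities of its outcomes. They proved that classes of stochastic ESNs are universal. Their proof forms sums and products of functionals by placing networks side by side, so the number of neurons is again unbounded. This leaves open how small the hardware can be, and whether it has to grow at all.

The main result of this paper is that it does not have to grow. With a probability readout, an ordinary noisy ESN of fixed size is strongly universal. The weights need no design, since almost every choice works, at any spectral radius and any input scaling. The same network without noise is not universal, even with an arbitrary nonlinear readout.

\subsection*{Stochastic Reservoir Computers}

Inputs take values in $Q=[-1,1]^n$. An input history is a sequence $u=(u_{-1},u_{-2},\dots)$ in $K=Q^{\Z_-}$. We give $K$ the product topology, which is compact and is the topology of every weighted norm used in \cite{ENS}. The \emph{fading memory functionals} are the elements of $C(K)$.

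A stochastic RC assigns to each history the probability distribution $P(\cdot\,|\,u)$ of its present outcome $x_0$. Its output is linear in this distribution:
\begin{equation}\label{eq:out}
G_W(u)=\int W(x)\,P(dx\,|\,u).
\end{equation}
The weight $W$ is a bounded function of the outcome. If $W$ is constant on each of finitely many bins, then \eqref{eq:out} is the output $W^\top P_0$ of \cite{ENS}, with $P_0$ the vector of bin probabilities. In an experiment, $G_W(u)$ is estimated by averaging $W(x_0)$ over independent runs. Only the outcome at the present time is used.

\begin{definition}
A stochastic RC is \textbf{strongly universal} if for every $H\in C(K)$ and $\varepsilon>0$ there is a weight $W$ with $\sup_{u\in K}|H(u)-G_W(u)|<\varepsilon$.
\end{definition}

Two kinds of device are ruled out at once. If there are finitely many outcomes, as for each individual network in \cite{ENS}, the outputs form a finite-dimensional space. If the outcome is a deterministic continuous function of $u$ with values in $\R^L$, then no readout of any kind is sufficient. To see this, let $L+1$ of the input coordinates form a unit vector and set the others to zero. By the Borsuk--Ulam theorem, two opposite unit vectors $\pm e$ give the same outcome. The linear target given by the inner product with $e$ is then missed by at least $1$. We therefore consider reservoirs that are both analog and noisy.

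\subsection*{Stochastic Echo State Networks}

We study the standard ESN \cite{Jaeger} with $L$ neurons and Gaussian noise,
\begin{equation}\label{eq:esn}
x_{k+1}=\tanh(Ax_k+Bu_k+c+\xi_k).
\end{equation}
Here $A\in\R^{L\times L}$, $B\in\R^{L\times n}$, $c\in\R^L$, and $\tanh$ acts on each coordinate. The $\xi_k$ are independent centered Gaussian vectors with a positive definite covariance $\Sigma$. For $\Sigma=\sigma^2I$ and $c=0$, this is the stochastic ESN of \cite{ENS} with the analog activation $\Gamma(\zeta)=\tanh(\zeta+\sigma\xi)$, where $\xi$ is standard normal. The distribution $P(\cdot\,|\,u)$ is well defined and has fading memory for all values of the weights (Lemma~\ref{lem:forget}).

\section*{Results}

\subsection*{Universality of a Fixed Stochastic ESN}

\begin{theorem}[Strong universality]\label{thm:main}
Fix a positive definite $\Sigma$ and let $L>n$. There is an open set of pairs $(A,B)$, whose complement has Lebesgue measure zero, on which the network \eqref{eq:esn} is strongly universal for every bias $c$. The weight $W$ can be taken to be a polynomial, or to be constant on the cells of a finite grid.

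If $L\le n$, strong universality fails on a set of pairs $(A,B)$ of positive measure.
\end{theorem}

Thus, if the weights are drawn once from any distribution with a density, then with probability one the resulting device serves every task at every tolerance. The exact number of neurons needed for this is $n+1$. Because the good set is open, sufficiently small errors in fabricating the weights do no harm. Explicit sufficient conditions on $(A,B)$ are given at the start of the Methods section. They are followed by the proof, and by corollaries for finitely many runs and for noise added after the activation.

\subsection*{Examples}

\subsubsection*{Two Neurons}

The conditions in the Methods section hold for the network
\begin{align*}
x_{k+1,1}&=\tanh\big(\tfrac12x_{k,2}+u_k+\xi_{k,1}\big),\\
x_{k+1,2}&=\tanh\big(\tfrac12x_{k,1}+\sqrt2\,u_k+\xi_{k,2}\big),
\end{align*}
with scalar input and $\Sigma=I$. Every fading memory functional is a uniform limit of expectations of polynomials in these two numbers.

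\subsubsection*{One Neuron}

For scalar input, one neuron is the borderline case $L=n$. Here the answer depends on the weights, and we locate the boundary up to a factor of two.

\begin{theorem}[One neuron]\label{thm:one}
Let $x_{k+1}=\tanh(ax_k+bu_k+\xi_k)$, with scalar input and noise variance $\sigma^2>0$.
\begin{enumerate}
\item[(i)] If $0<|b|<\min(|a|,\sigma^2)$, the neuron is strongly universal.
\item[(ii)] If $|b|\ge|a|$, it is not strongly universal.
\item[(iii)] If $|b|>2\sigma^2$, it is not strongly universal.
\end{enumerate}
\end{theorem}

For fixed weights with $0<|b|<|a|$, the neuron is therefore not universal when its noise is weak, and it becomes universal when the noise is increased. The proof is in Supplementary Information~\ref{sec:one} and~\ref{sec:weak}.

\section*{Discussion}

The proposal of \cite{ENS} trades hardware for repeated runs. Theorem~\ref{thm:main} shows that this trade has no limit: $n+1$ neurons suffice for every task. The memory of the device is held in the shape of its outcome distribution. Although this is a distribution on a cube of dimension $L$, it determines the whole infinite input history. Moreover, the distributions of different histories satisfy no linear relation, even one given by an integral.

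The cost appears in the number of runs. We show in Supplementary Information~\ref{sec:runs} that a fixed network needs at least $\exp(c_0 2^{T/L})$ runs, for large $T$, to compute all parities of the last $T$ inputs. This agrees with the known limits on capacity under sampling noise \cite{Hu,Polloreno}. Additional neurons do not enlarge the set of tasks that can be approximated, so their value lies in efficiency.

Several questions remain. Our proof is by duality and gives no explicit upper bound on the number of runs. It uses Gaussian noise and the poles of $\tanh$. It covers the logistic activation by an affine change of variables, but we do not know which other activations or noise laws have the same property. For one neuron, the range $\sigma^2\le|b|\le2\sigma^2$ with $|b|<|a|$ is undecided.

\section*{Methods}

The outputs of one network have no evident algebra structure, so the Stone--Weierstrass strategy of \cite{ENS} does not apply to them. We instead show that no nonzero measure on $K$ annihilates all the outputs. The conditions under which we do this are as follows.
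\begin{enumerate}
\item $A$ is invertible and $B$ has rank $n$. We write $V=A^{-1}B$.
\item For some $\theta\in\R^L$, the $2^L$ intervals $\theta\cdot(s+VQ)$, $s\in\{\pm1\}^L$, are pairwise disjoint.
\item No two points of $\cS=\{\pm1\}^L+VQ$ differ by a nonzero element of the lattice $\Lambda=2A^{-1}\Sigma\,\Z^L$.
\end{enumerate}
The set $\cS$ consists of the corners of the cube of outcomes, displaced by one input. The first two conditions imply that an annihilating measure forces a certain Gaussian mixture to vanish at all the poles of $\tanh$. The third implies that no nonzero mixture produced by the network can vanish there.

Throughout, $C$ and $c_0$ are positive constants that may change from line to line. We use one classical fact, which follows from the convergence of the logarithmic integral \cite{Koosis}.

\medskip\noindent
\textbf{Fact (Z).} \emph{A bounded holomorphic function on a half-plane that decays exponentially along a half-line parallel to the boundary is identically zero.}

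\subsection*{Convergence and Fading Memory}

Let $\varphi$ be the density of $\xi_k$. The noiseless drive $y_k=Ax_k+Bu_k+c$ stays in the compact set $Y=A[-1,1]^L+BQ+c$. The following is Doeblin's argument, which was applied to noisy networks by Maass and Sontag \cite{MS}.

\begin{lemma}\label{lem:forget}
Start \eqref{eq:esn} at time $-k$ from any state in $[-1,1]^L$. As $k\to\infty$, the law of $x_0$ converges in total variation to a limit $P(\cdot\,|\,u)$. The convergence is exponentially fast, uniformly in $u$ and in the initial state, and the limit is continuous in $u$.
\end{lemma}
\begin{proof}
All densities $\varphi(\cdot-y)$ with $y\in Y$ dominate the positive function $\varphi_0=\min_{y\in Y}\varphi(\cdot-y)$. Each step therefore contracts total variation by the factor $1-\int\varphi_0<1$. The law after $k$ steps is continuous in $u$ because translation is continuous in $L^1$. Continuity passes to the uniform limit.
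\end{proof}

\subsection*{Annihilating Measures}

For a history $u$, let $m_u$ be the law of $y_{-1}$ and put $F_u=\varphi*m_u$. Then $P(\cdot\,|\,u)$ has the density
\begin{equation}\label{eq:nu}
\nu_u(x)=F_u(\artanh x)\prod_{l=1}^L\frac1{1-x_l^2},\qquad x\in(-1,1)^L,
\end{equation}
which we extend by zero. Since $m_u$ is supported in $Y$, the function $F_u$ is entire. For every $R$ it satisfies, uniformly in $u$,
\begin{equation}\label{eq:tube}
|F_u(z)|\le C_R\,e^{-c_0|\re z|^2}\qquad\text{if }|\im z|\le R.
\end{equation}
For complex $x=\tanh z$ we have $(1-x^2)^{-1}=\cosh^2z$, and hence
\begin{equation}\label{eq:jac}
|1-x^2|^{-1}\le C(1+|x|)^{-2}e^{2|\re z|}.
\end{equation}
By \eqref{eq:tube} and \eqref{eq:jac}, the right side of \eqref{eq:nu} is bounded by $C\prod_l(1+|x_l|)^{-2}$ for every choice of branches of $\artanh$ with bounded imaginary part.

For a finite signed measure $\mu$ on $K$, let $m_\mu$, $F_\mu$ and $\nu_\mu$ be the integrals of $m_u$, $F_u$ and $\nu_u$ against $\mu$. Convolution with a Gaussian is injective, so if one of these three vanishes then all do. The measure $\mu$ annihilates all $G_W$ exactly when $\nu_\mu=0$. This remains true if $W$ ranges only over polynomials, or only over step functions on finite grids. By the Hahn--Banach and Riesz theorems, strong universality with any of these classes of weights is equivalent to the implication
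\begin{equation}\label{eq:goal}
m_\mu=0\quad\Longrightarrow\quad\mu=0.
\end{equation}

Write a history as $u=(w,u')$, where $w=u_{-1}\in Q$ and $u'\in K$ is the earlier history. Then $m_\mu$ is the image under $x\mapsto Ax+c$ of the measure with density
\begin{equation}\label{eq:f}
f_\mu(x)=\int\nu_{u'}(x-Vw)\,\mu(dw,du').
\end{equation}
For a multi-index $\alpha$, define a measure on $K$ by
\[
\mu_\alpha(du')=\int_Q w^\alpha\,\mu(dw,du').
\]
We will show that $m_\mu=0$ implies $m_{\mu_\alpha}=0$ for all $\alpha$, which allows the inputs to be removed one at a time.

\subsection*{Zeros at the Poles of the Activation}

\begin{lemma}\label{lem:sep}
Let $I_1,\dots,I_N$ be disjoint compact intervals. Let $f_1,\dots,f_N$ be holomorphic on the upper (or the lower) half-plane, with $|f_j(t)|\le C\max_{\lambda\in I_j}e^{\lambda\re t}$. If $\sum_jf_j=0$, then every $f_j$ is zero.
\end{lemma}
\begin{proof}
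Let $I_N$ be the rightmost interval. Choose $\beta_1<\beta_2$ such that $I_N\subset[\beta_2,\infty)$ and the others lie in $(-\infty,\beta_1]$. For $\re t\le0$ we have $|f_N|\le Ce^{\beta_2\re t}$. For $\re t\ge0$ we have $|f_N|=|\sum_{j<N}f_j|\le Ce^{\beta_1\re t}$. Thus $e^{-(\beta_1+\beta_2)t/2}f_N(t)$ is bounded by $Ce^{-c_0|\re t|}$, and it vanishes by (Z). Induct on $N$.
\end{proof}

\begin{lemma}\label{lem:zeros}
Assume conditions 1 and 2. Suppose that $m_\mu=0$ and that $F_{\mu_\alpha}=0$ for all $|\alpha|<r$. Then
\[
F_{\mu_\alpha}(i\pi\kappa)=0\qquad\text{for all }|\alpha|=r\text{ and all }\kappa\in(\Z+\tfrac12)^L.
\]
\end{lemma}
\begin{proof}
The vectors $\theta$ allowed by condition 2 form an open set. Fix one of them. All its coordinates are nonzero, since corners that differ in one coordinate give disjoint intervals. For $k\in\Z^L$, define the entire function
\[
H_k(t)=\int\mu(dw,du')\,e^{t\theta\cdot Vw}\int_{\R^L+i\pi k}e^{t\theta\cdot\tanh z}F_{u'}(z)\,dz.
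\]
The function $H_0(t)=\int e^{t\theta\cdot x}f_\mu(x)\,dx$ is zero by hypothesis. We show that all $H_k$ vanish, and then take residues.

\emph{Step 1: rays in one variable.} Let $\Omega=\C\setminus[-1,1]$. Suppose that $\psi$ is holomorphic on $\Omega$, is continuous up to each side of the slit, and satisfies $|\psi(x)|\le C(1+|x|)^{-2}$. For $s=\pm1$, put
\[
E^s\psi(\lambda)=\int e^{\lambda x}\psi(x)\,dx\qquad\text{along the ray }x=s-\rho/\lambda,\quad 0<\rho<\infty.
\]
The ray stays in $\Omega$ whenever $\lambda\notin s[0,\infty)$. By Cauchy's theorem the ray can be held fixed as $\lambda$ varies slightly. Hence $E^s\psi$ is holomorphic on the connected set $\C\setminus s[0,\infty)$, and
\begin{equation}\label{eq:Ebound}
|E^s\psi(\lambda)|\le Ce^{s\re\lambda}.
\end{equation}
For nonreal $\lambda$, both rays lie in the same half-plane as $\lambda$. Cauchy's theorem on the region between them gives
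\begin{equation}\label{eq:rays}
E^{-1}\psi(\lambda)-E^{+1}\psi(\lambda)=\int_{-1}^1e^{\lambda x}\psi(x\pm i0)\,dx\qquad\text{for }\pm\im\lambda>0.
\end{equation}
For a half-integer $\kappa$, define an inverse of $\tanh$ on $\Omega$ by
\[
Z_\kappa(x)=i\pi\kappa+\tfrac12\operatorname{Log}\frac{x+1}{x-1}.
\]
Its boundary values on the slit are
\begin{equation}\label{eq:sides}
Z_\kappa(x\pm i0)=\artanh x+i\pi(\kappa\mp\tfrac12).
\end{equation}
For $\kappa\in(\Z+\frac12)^L$, let $\nu^\kappa_{u'}$ be the function \eqref{eq:nu} on $\Omega^L$, with the branch $Z_{\kappa_l}$ in coordinate $l$. By \eqref{eq:tube} and \eqref{eq:jac}, it satisfies the assumptions on $\psi$ in each variable, with a product bound that is uniform in $u'$.

\emph{Step 2: if $H_k=0$, then $H_{k\pm e_l}=0$ for each coordinate vector $e_l$.} Let $\mathbb H$ be the upper or the lower half-plane. For $t\in\mathbb H$, put $\eta_j=\sgn\im(t\theta_j)$ and $\kappa=k+\eta/2$. Applying \eqref{eq:rays} and \eqref{eq:sides} in every coordinate gives
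\[
H_k(t)=\sum_{s\in\{\pm1\}^L}\Big(\prod_j(-s_j)\Big)\mathcal E^s_\kappa(t),\qquad t\in\mathbb H,
\]
where
\begin{equation}\label{eq:corner}
\mathcal E^s_\kappa(t)=\int\mu(dw,du')\,e^{t\theta\cdot Vw}\,(E^{s_1}\otimes\dots\otimes E^{s_L})\nu^\kappa_{u'}(t\theta).
\end{equation}
By \eqref{eq:Ebound}, these functions satisfy the hypothesis of Lemma~\ref{lem:sep} with the intervals of condition 2. Hence each $\mathcal E^s_\kappa$ vanishes on $\mathbb H$.

Now fix $s_l$ and take the signed sum over the other $s_j$. This restores the original integrals over $\R+i\pi k_j$ for $j\ne l$, and leaves the operator $E^{s_l}$, on the branch $Z_{\kappa_l}$, in coordinate $l$. Call the resulting function $D^{s_l}(t)$. The restored integrals are entire in $t$, so $D^{s_l}$ is holomorphic on the plane minus a real half-line. It vanishes on $\mathbb H$, and therefore also on the opposite half-plane. On that half-plane, \eqref{eq:rays} selects the other side of the slit, so
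\[
0=D^{-1}(t)-D^{+1}(t)=H_{k+\eta_le_l}(t).
\]
The two choices of $\mathbb H$ give the two signs of $\eta_l$. It follows that $H_k=0$ for every $k\in\Z^L$.

\emph{Step 3: residues.} Fix $\kappa\in(\Z+\frac12)^L$. Between the lines $\R+i\pi(\kappa_l\pm\frac12)$, the function $\tanh$ has one pole, at $i\pi\kappa_l$. It is simple and has residue $1$. The alternating sum of the $2^L$ functions $H_{\kappa+\eta/2}$, $\eta\in\{\pm1\}^L$, therefore gives
\[
\sum_\alpha\frac{t^{|\alpha|}(V^\top\theta)^\alpha}{\alpha!}\oint\!\cdots\!\oint e^{t\theta\cdot\tanh z}F_{\mu_\alpha}(z)\,dz=0,
\]
where $z_l$ runs over a small circle around $i\pi\kappa_l$. Expand the exponential in powers of $t$. A term contributes only if it contains every $\tanh z_l$, so the contour integral equals
\[
(2\pi it)^L\,\theta_1\cdots\theta_L\,F_{\mu_\alpha}(i\pi\kappa)+O(t^{L+1}).
\]
The terms with $|\alpha|<r$ are zero by hypothesis. Taking the coefficient of $t^{L+r}$ yields
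\[
\sum_{|\alpha|=r}\frac{(V^\top\theta)^\alpha}{\alpha!}F_{\mu_\alpha}(i\pi\kappa)=0.
\]
Since $V$ has rank $n$, the vector $V^\top\theta$ ranges over an open subset of $\R^n$. All coefficients of this polynomial therefore vanish.
\end{proof}

\subsection*{Rigidity}

A general signed mixture of Gaussians can vanish at all the poles, because multiplication by $\cosh z_1$ turns one such mixture into another. The mixtures produced by the network cannot.

\begin{lemma}\label{lem:rigid}
Assume conditions 1 and 3, and let $\mu$ be any finite signed measure on $K$. If $F_\mu$ vanishes on $i\pi(\Z+\frac12)^L$, then $m_\mu=0$.
\end{lemma}
\begin{proof}
Write $y=Ax+c$ and $\mathbf 1=(1,\dots,1)$, and put
\[
\varpi(x)=\exp\big(-\tfrac12y\cdot\Sigma^{-1}y+\tfrac{i\pi}2\mathbf 1\cdot\Sigma^{-1}y\big),\qquad \psi=\varpi f_\mu .
\]
Since $\varphi(z-y)=\varphi(z)\exp(z\cdot\Sigma^{-1}y-\frac12y\cdot\Sigma^{-1}y)$, the hypothesis says that
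\[
\int\psi(x)\,e^{i\pi k\cdot\Sigma^{-1}Ax}\,dx=0\qquad\text{for all }k\in\Z^L.
\]
These exponentials are all the characters of $\R^L/\Lambda$. Hence
\begin{equation}\label{eq:period}
\sum_{\lambda\in\Lambda}\psi(x+\lambda)=0\qquad\text{for almost every }x.
\end{equation}
By condition 3 and compactness, there is $\delta\in(0,1)$ such that the distance between $\cS$ and $\cS+\lambda$ is at least $2\delta$ for all nonzero $\lambda\in\Lambda$. Distances are in the maximum norm.

Fix any $\theta\in\R^L$ with nonzero coordinates. For $t\ge1$, consider the windowed Fourier transform
\[
T_t(x)=\int\psi(x+\zeta)\exp\Big(-t\sum_j\big(i\theta_j\zeta_j+\tfrac12\zeta_j^2\big)\Big)d\zeta.
\]
We claim that
\begin{equation}\label{eq:small}
|T_t(x)|\le Ce^{-c_0t(1+|x|^2)}
\end{equation}
whenever $\operatorname{dist}(x,\cS)\ge\delta$. For large $|x|$ this follows from the compact support of $\psi$. For bounded $x$, insert \eqref{eq:f} and fix $(w,u')$. The point $x'=x-Vw$ is at distance at least $\delta$ from every corner. So some coordinate satisfies $|x'_l|\ge1+\delta$ or $|x'_l|\le1-\delta$.

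The part of the integral with $|\zeta_l|\ge\delta$ is $O(e^{-t\delta^2/2})$. If $|x'_l|\ge1+\delta$, there is no other part. If $|x'_l|\le1-\delta$, deform the segment $[-\delta,\delta]$ into the path
\[
\zeta_l=\rho-i\sgn(\theta_l)h,\qquad h=|\theta_l|(\delta-|\rho|),\quad|\rho|\le\delta.
\]
The factor $\varpi(x+\zeta)\nu_{u'}(x'+\zeta)$ is holomorphic in $\zeta_l$ and uniformly bounded on the region swept out, by \eqref{eq:tube} and \eqref{eq:jac}. On the path,
\[
\re\big(i\theta_l\zeta_l+\tfrac12\zeta_l^2\big)=|\theta_l|h+\tfrac12(\rho^2-h^2)\ge\tfrac12\big(|\theta_l|h+\rho^2\big)\ge c_0.
\]
These bounds are uniform in $(w,u')$, and integrating against $\mu$ proves the claim.

By \eqref{eq:period}, we have $T_t(x)=-\sum_{\lambda\ne0}T_t(x+\lambda)$. If $\operatorname{dist}(x,\cS)<\delta$, then the claim applies to every term on the right. Thus \eqref{eq:small} holds for all $x$, with new constants. With the convention $\hat\psi(\omega)=\int\psi(x)e^{-i\omega\cdot x}dx$,
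\[
(2\pi/t)^{L/2}\,\hat\psi(t\theta)=\int T_t(x)e^{-it\theta\cdot x}\,dx .
\]
So $\hat\psi(t\theta)$ decays exponentially as $t\to+\infty$. Since $\psi$ has compact support, $e^{iRt}\hat\psi(t\theta)$ is bounded on $\im t>-1$ for large $R$. By (Z), $\hat\psi(t\theta)=0$ for all $t$. The admissible $\theta$ are dense, so $\psi=0$. As $\varpi$ has no zeros, $f_\mu=0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
Assume conditions 1--3, and let $m_\mu=0$. Suppose that $F_{\mu_\alpha}=0$ for $|\alpha|<r$, which is vacuous for $r=0$. For $|\alpha|=r$, Lemma~\ref{lem:zeros} shows that $F_{\mu_\alpha}$ vanishes at the poles. Lemma~\ref{lem:rigid}, applied to $\mu_\alpha$, then gives $F_{\mu_\alpha}=0$. By induction, $m_{\mu_\alpha}=0$ for all $\alpha$.

The argument can now be repeated with $\mu_\alpha$ in place of $\mu$. Since $m_\mu$ and $\mu$ have the same total mass, we obtain
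\[
\int u_{-1}^{\alpha_1}u_{-2}^{\alpha_2}\cdots u_{-T}^{\alpha_T}\,\mu(du)=0
\]
for every $T$ and all multi-indices $\alpha_1,\dots,\alpha_T$. Polynomials in finitely many inputs are dense in $C(K)$, so $\mu=0$. This proves \eqref{eq:goal}.

Conditions 1--3 do not involve $c$. They are open in $(A,B)$, since the sets involved are compact and $\Lambda$ is discrete. They hold if $A$ is invertible, $B$ has rank $n$, and
\begin{equation}\label{eq:generic}
Ad+\Sigma j\notin\operatorname{range}B\qquad\text{for all nonzero }(d,j)\in\{-1,0,1\}^L\times\Z^L.
\end{equation}
Indeed, a violation of condition 3 would contradict \eqref{eq:generic} directly. Taking $j=0$ shows that no nonzero $d$ lies in the range of $V$. Some $\theta$ orthogonal to that range therefore has $\theta\cdot d\ne0$ for all $d\ne0$, and the intervals in condition 2 are then distinct points.

For a fixed nonzero $(d,j)$, the vector $Ad+\Sigma j$ is nonzero for almost every $A$. If $L>n$, a given nonzero vector lies outside the range of almost every $B$. There are countably many pairs $(d,j)$, so \eqref{eq:generic} holds almost everywhere. It also holds in the two-neuron example, where $Ad+j$ is a nonzero rational vector and $B=(1,\sqrt2)^\top$.

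If $L<n$, then $B$ has a kernel, and the network cannot distinguish all inputs. Finally, suppose that $L=n$, that $B$ is invertible, and that $A[-1,1]^L\subset BQ$. These pairs have positive measure. Take two distinct histories $u',u''$. Let $g'$ and $g''$ be the laws of $B^{-1}Ax$ when $x$ has density $\nu_{u'}$ and $\nu_{u''}$, respectively. Both are supported in $Q$. The measure
\begin{equation}\label{eq:swap}
\mu=g''\otimes\delta_{u'}-g'\otimes\delta_{u''}
\end{equation}
is nonzero, and $m_\mu=0$ because convolution is commutative.
\end{proof}

The theorem concerns exact probabilities and an infinite past. For a given task, neither is needed.

\begin{corollary}
Let \eqref{eq:esn} be strongly universal, and let $H\in C(K)$ and $\varepsilon>0$. There are a finite grid, a weight for each of its cells, a washout time $k$ and a number of runs $N$ with the following property. For every history $u$ and any initial states in $[-1,1]^L$ at time $-k$, the weighted histogram of $N$ independent outcomes is within $\varepsilon$ of $H(u)$ with probability at least $1-\varepsilon$.
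\end{corollary}
\begin{proof}
Choose a step function $W$ with $\|H-G_W\|_\infty<\varepsilon/3$. Since $W$ is bounded, Lemma~\ref{lem:forget} supplies $k$ and Hoeffding's inequality supplies $N$.
\end{proof}

\begin{corollary}
Let $L>n$ and $\sigma>0$. For almost every $(A,B)$, the network $x_{k+1}=\tanh(Ax_k+Bu_k+c)+\xi_{k+1}$ with noise covariance $\sigma^2I$ is strongly universal.
\end{corollary}
\begin{proof}
The process $x_k-\xi_k$ obeys \eqref{eq:esn} with $\Sigma=\sigma^2AA^\top$. Adding independent Gaussian noise to its outcome does not change the annihilating measures. For nonzero $(d,j)$, the vector $Ad+\Sigma j=A(d+\sigma^2A^\top j)$ is nonzero for almost every $A$. Hence \eqref{eq:generic} again holds almost everywhere.
\end{proof}

\appendix
\setcounter{section}{18}
\section{Supplementary Information}

\subsection{Universality of One Neuron}\label{sec:one}

Part (ii) of Theorem~\ref{thm:one} follows from \eqref{eq:swap}, or is trivial if $b=0$. It includes the case $a=0$. Changing the signs of inputs, and of the states at odd times, reduces the remaining cases to $a,b>0$. Put $v=b/a$.

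\begin{proof}[Proof of Theorem~\ref{thm:one}(i)]
Conditions 1 and 2 hold with $\theta=1$, since $0<v<1$. Condition 3 can fail, because the two intervals $\pm1+[-v,v]$ that form $\cS$ may overlap modulo $\Lambda=(2\sigma^2/a)\Z$. We compensate with a second family of zeros.

Suppose that $m_\mu=0$ and that $F_{\mu_j}=0$ for $j<r$. Put $F=F_{\mu_r}$. As in the proof of Theorem~\ref{thm:main}, it suffices to show that $F=0$. The proof of Lemma~\ref{lem:zeros} shows that \eqref{eq:corner} vanishes on the upper half-plane, for both signs $s$ and every half-integer $\kappa$. That is,
\[
\sum_{j\ge r}\frac{(tv)^j}{j!}\,E^s\nu^\kappa_{\mu_j}(t)=0.
\]
Divide by $t^r$ and let $t\to0$ along the positive imaginary axis. The ray of integration is then fixed, and dominated convergence shows that $\nu^\kappa_{\mu_r}$ has integral zero along it. In the variable $z$, and using \eqref{eq:tube}, this reads
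\[
\int_{s\infty}^{i\pi\kappa}F(z)\,dz=0,\qquad s=\pm1.
\]
In particular $\int_\R F=0$, so $M(x)=\int_{-\infty}^xf_{\mu_r}$ has compact support. Together with Lemma~\ref{lem:zeros}, it also shows that the function
\[
\int_{-\infty}^zF=a\int\varphi(z-ax)M(x)\,dx
\]
has a double zero at every $i\pi\kappa$. Therefore \eqref{eq:period} holds both for $\psi=\varpi M$ and for $x\psi(x)$. Combining the two identities gives, for every $\lambda_0\in\Lambda$,
\begin{equation}\label{eq:period2}
\sum_{\lambda\in\Lambda}(\lambda-\lambda_0)\,\psi(x+\lambda)=0.
\end{equation}

Define $T_t$ from this $\psi$ as in Lemma~\ref{lem:rigid}. Estimate \eqref{eq:small} holds at distance at least $\delta$ from $\cS$ by the same deformation. Indeed, the distribution function of $\nu_{u'}$ has a locally bounded holomorphic continuation from $(-1,1)$, uniformly in $u'$, and is constant on either side of that interval.

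Since $b<\sigma^2$, we can choose $\delta$ with $2v+2\delta<2\sigma^2/a$. The $\delta$-neighborhood of each interval of $\cS$ then meets each coset of $\Lambda$ at most once. If $x$ is within $\delta$ of $\cS$, at most one other point $x+\lambda_0$ of its coset is within $\delta$ of $\cS$. If there is none, take $\lambda_0$ to be a generator of $\Lambda$. Identity \eqref{eq:period2} expresses $T_t(x)$ through the values $T_t(x+\lambda)$ with $\lambda\ne0,\lambda_0$. So \eqref{eq:small} holds everywhere, and the end of the proof of Lemma~\ref{lem:rigid} gives $M=0$. Hence $F=0$.
\end{proof}

\subsection{Failure at Weak Noise}\label{sec:weak}

We prove Theorem~\ref{thm:one}(iii) by constructing an annihilating measure. Put $p=2\sigma^2$, so that $b>p$, and fix $\delta>0$ with $2b-\delta>2p$.

Let $\rho_-$ be the density of $ax_0$ under the constant input $-1$. Then $\rho_+(y)=\rho_-(-y)$ is its density under the constant input $+1$. The first step is to invert convolution with $\rho_-$ at high frequencies, using a multiplier that enlarges supports only slightly and only to the right.

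For a compact interval $E$, let $\cH^j(E)$ be the Hilbert space of complex functions supported in $E$ with
\[
\int|\hat h(\omega)|^2(1+|\omega|)^{2j}e^{2|\omega|^{1/3}}\,d\omega<\infty .
\]
Compactly supported functions of Gevrey order two have Fourier transforms that are $O(e^{-c_0\sqrt{|\omega|}})$, so multiplication by them is bounded on these spaces. They include cutoff functions \cite[Chapters 1 and 8]{Hormander} and products of cutoffs with entire functions. Since $E$ is compact, a bounded Fourier multiplier that tends to zero at infinity acts compactly on $\cH^j(E)$. In particular, the inclusion $\cH^{j+1}(E)\subset\cH^j(E)$ is compact.

\begin{lemma}\label{lem:inverse}
Let $\ell(s)=\int e^{-s(y+a)}\rho_-(y)\,dy$. There is a function $q$ on $\R$ with $|q(\omega)|\le e^{C\log^2(2+|\omega|)}$ such that $q(\omega)\ell(i\omega)\to1$ as $|\omega|\to\infty$. For $h\in\cH^0(E)$, the product $q\hat h$ is the Fourier transform of a smooth function supported in $E+[0,\delta]$.
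\end{lemma}
\begin{proof}
Let $F=\varphi*m$ belong to the constant input $-1$. The probability measure $m$ has support $[-a-b,a-b]$, so $F(z)/F(-z)\to0$ as $z\to+\infty$. We have
\[
\ell(s)=\int e^{-sa(1+\tanh z)}F(z)\,dz.
\]
We compare this with $\ell_0(r)=\int\exp(-2are^{2z})F(z)\,dz$ for large $r>0$. Restricting the integral to $z$ near $-\log r$ gives $\ell_0(r)\ge e^{-C\log^2r}$.

Let $z_r<0$ solve $4are^{2z}=-z/\sigma^2$, so that $z_r\to-\infty$. Since $(\log F)'(z)=-z/\sigma^2+O(1)$, the logarithmic derivative of the integrand of $\ell_0(r)$ at $z_r+h$ is
\[
\sigma^{-2}\big(|z_r|(1-e^{2h})-h\big)+O(1).
\]
Outside any fixed neighborhood of $h=0$, this has the sign of $-h$ and its size tends to infinity uniformly. So all but a fraction $o(1)$ of the integral comes from $z=z_r+o(1)$.

Now let $s=re^{i\beta}$ with $|\beta|\le\pi/2$, and move the contour of $\ell(s)$ to $\R-i\beta/2$. At the point $z-i\beta/2$, with $\zeta=e^{2z}$, the exponent is
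\[
-\frac{2ar\zeta}{1+\zeta e^{-i\beta}},\qquad\text{whose real part is at most }-\frac{2ar\zeta}{(1+\zeta)^2}.
\]
Also,
\[
F(z-i\beta/2)=e^{\beta^2/8\sigma^2}\int e^{i\beta(z-y)/2\sigma^2}\varphi(z-y)\,m(dy),
\]
which has modulus at most $CF(z)$. We split the integral into three ranges.
\begin{itemize}
\item The range $r^{-2/3}\le\zeta\le r^{2/3}$ contributes $O(e^{-c_0r^{1/3}})=o(\ell_0(r))$.
\item The range $\zeta>r^{2/3}$ contributes $o(\ell_0(r))$, by the substitution $z\mapsto-z$ and the limit $F(z)/F(-z)\to0$.
\item For $\zeta<r^{-2/3}$, the exponent is $-2ar\zeta+o(1)$. Moreover, the probability measure $\varphi(z-y)m(dy)/F(z)$ concentrates at $y=-a-b$.
\end{itemize}
Hence, uniformly in $\beta$,
\begin{equation}\label{eq:asym}
\ell(re^{i\beta})=\ell_0(r)\Big(e^{\beta^2/8\sigma^2+i\beta(z_r+a+b)/2\sigma^2}+o(1)\Big).
\end{equation}
For a fixed complex $\eta$, the factor $e^{-\eta a(1+\tanh z)}$ is bounded on the contour and tends to $1$ in the last range. Inserting it does not change \eqref{eq:asym}. Thus, as $s\to\infty$ in $\re s\ge0$,
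\begin{equation}\label{eq:slow}
c_0\,\ell(|s|)\le|\ell(s)|\le C\ell(|s|),\qquad \ell(s+\eta)/\ell(s)\to1.
\end{equation}
On $[0,\infty)$, the function $\ell$ is decreasing and satisfies $\ell(r)\ge e^{-C\log^2(2+r)}$. It also satisfies $\ell(r+r')\ge\ell(r)\ell(r')$, because decreasing functions of one random variable are positively correlated.

Choose $s_0>0$ so that the bounds in \eqref{eq:slow} hold on $\re s\ge s_0$. Choose a Gevrey cutoff $\chi$ supported in $[-\delta,\delta]$ with $\chi(0)=1$, and put
\[
q(\omega)=\frac1{2\pi}\int\frac{\hat\chi(\eta)}{\ell(s_0+i\omega-i\eta)}\,d\eta.
\]
The integrand is at most $C|\hat\chi(\eta)|/\big(\ell(|\omega|)\,\ell(s_0+|\eta|)\big)$ in modulus. This gives the bound on $q$. With \eqref{eq:slow} and dominated convergence, it also gives $q(\omega)\ell(i\omega)\to\chi(0)=1$.

For the support, replace $1/\ell(s)$ by $e^{-\varepsilon\sqrt s}/\ell(s)$. This function is holomorphic and rapidly decreasing on $\re s\ge s_0$. Its boundary values are therefore the Fourier transform of a function supported in $[0,\infty)$. The corresponding $q_\varepsilon$ is the transform of that function times $\chi$, which is supported in $[0,\delta]$. Finally, $q_\varepsilon\hat h\to q\hat h$ in $L^2$ with every polynomial weight as $\varepsilon\to0$.
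\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(iii)]
\emph{Step 1: reduction to a differential relation.} The densities $\nu_u$ are smooth on $\R$, by \eqref{eq:tube} and Cauchy's estimates. It is enough to find measures $\mu^0,\dots,\mu^d$ on $K$, not all zero, with
\begin{equation}\label{eq:syz}
\sum_{j=0}^d\partial_x^j\nu_{\mu^j}=0.
\end{equation}
Indeed, take a nonzero $\chi\in C_c^\infty(-v,v)$ and put $\mu=\sum_jv\chi^{(j)}(vw)\,dw\otimes\mu^j$. The derivatives of $\chi$ are linearly independent, so $\mu\ne0$. By \eqref{eq:f}, $f_\mu=\chi*\sum_j\partial_x^j\nu_{\mu^j}=0$. Complex measures are allowed here, since we may take real and imaginary parts.

Let $\gamma(y)=e^{-y^2/2\sigma^2}$. For a smooth compactly supported density $m$, put $\psi=\gamma m$. The associated functions $F$ and $\nu$ are given by
\[
F(z)=\varphi(z)\int e^{zy/\sigma^2}\psi(y)\,dy,\qquad\nu(\tanh z)=\cosh^2z\,F(z).
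\]
Differentiating $\nu$ replaces $F$ by $(\cosh^2z\,F)'$. Multiplication of $F$ by $e^{2z}$ acts on $\psi$ as the shift $\tau\psi(y)=\psi(y-p)$. Differentiation of $F$ acts on $\psi$ as $\partial_y+y/\sigma^2$. So \eqref{eq:syz} follows from
\begin{equation}\label{eq:syz2}
\sum_{j=0}^d\mathcal D^j(\gamma\,m_{\mu^j})=0,\qquad
\mathcal D=\Big(\partial_y+\frac y{\sigma^2}\Big)\mathcal C,\quad
\mathcal C=\frac{\tau+2+\tau^{-1}}4.
\end{equation}
If $g^-$ and $g^+$ are smooth and supported in $[-b,b]$, then $g^-*\rho_-+g^+*\rho_+$ is of the form $m_\mu$. To obtain it, give $bw$ the density $g^\pm$ and let all earlier inputs equal $\pm1$. This $\mu$ is nonzero unless $g^-=g^+=0$.

\emph{Step 2: an operator whose kernel solves \eqref{eq:syz2}.} Put
\[
E_-=[-a-b,\,-a+b-\delta],\qquad E_+=-E_-,\qquad I_d=[-a-b-pd,\,a+b+pd].
\]
For $h^-\in\cH^j(E_-)$, define $g^-$ by $\hat g^-(\omega)=e^{-ia\omega}q(\omega)\hat h^-(\omega)$. By Lemma~\ref{lem:inverse}, $g^-$ is smooth and supported in $[-b,b]$. It is nonzero if $h^-$ is, since $\hat h^-$ is entire and $q(\omega)\ne0$ for large $\omega$. The Fourier transform of $g^-*\rho_-$ is $q(\omega)\ell(i\omega)\hat h^-(\omega)$. Thus $h^-\mapsto g^-*\rho_-$ differs from the inclusion $\cH^j(E_-)\subset\cH^j(I_0)$ by a compact operator. Define $g^+$ from $h^+\in\cH^j(E_+)$ by reflection.

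Consider the bounded operator
\[
\mathcal T:\bigoplus_{j=0}^d\cH^j(E_-)\oplus\cH^j(E_+)\to\cH^0(I_d),\qquad
(h_j^\pm)\mapsto\sum_j\mathcal D^j\big(\gamma\,(g_j^-*\rho_-+g_j^+*\rho_+)\big).
\]
We need a nonzero element of its kernel. The operator $\mathcal D^j-\mathcal C^j\partial_y^j$ has order less than $j$. So, up to a compact operator, $\mathcal T$ is the composition of
\[
h_j^\pm\mapsto f_j^\pm=\partial_y^j(\gamma h_j^\pm)\in\cH^0(E_\pm)
\qquad\text{and}\qquad
\mathcal T_0:(f_j^\pm)\mapsto\sum_j\mathcal C^j(f_j^-+f_j^+).
\]
The first map is Fredholm. It is injective, and its range in each summand consists of the functions whose first $j$ moments vanish.

\emph{Step 3: $\mathcal T_0$ is onto and has an infinite-dimensional kernel.} Let $E=[e,e']$ with $e'-e>2p$. We claim that
\begin{equation}\label{eq:span}
\sum_{j=0}^d\mathcal C^j\cH^0(E)=\cH^0([e-pd,\,e'+pd]).
\end{equation}
This is clear for $d=0$. Let $f$ belong to the right side, and choose $0<\varepsilon<e'-e-2p$. Use a cutoff to obtain $f_1$ that equals $f$ to the left of $e-pd+p$ and vanishes to the right of $e-pd+p+\varepsilon$. Then $4^d\tau^df_1\in\cH^0(E)$. Its image under $\mathcal C^d$ is $f_1$ plus multiples of $\tau f_1,\dots,\tau^{2d}f_1$, all of which are supported in $[e-p(d-1),e'+p(d-1)]$. Subtract this image from $f$, and do the same at the right end. What remains is supported in the smaller interval, and \eqref{eq:span} follows by induction.

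Both $E_-$ and $E_+$ have length $2b-\delta>2p$. For large $d$, the intervals $E_\pm+[-pd,pd]$ cover $I_d$ and overlap in an interval of positive length. By \eqref{eq:span} and a partition of unity, $\mathcal T_0$ is onto. Every function supported in the overlap can be produced from either side, so the kernel of $\mathcal T_0$ is infinite-dimensional.

Thus $\mathcal T_0$ is semi-Fredholm with index $+\infty$. This property is preserved by composition with a Fredholm operator, and by adding a compact operator \cite[Theorem IV.5.26]{Kato}. Hence $\mathcal T$ has a nonzero kernel.
\end{proof}

\subsection{Noise Analysis}\label{sec:runs}

Let the first coordinates of the last $T$ inputs be independent uniform signs, and set all other input coordinates to zero. The $2^T$ products of subsets of these signs, the parities, are orthonormal targets.

\begin{proposition}
Fix any network \eqref{eq:esn}. Suppose that for each parity there is a weight $W$ whose average over $N$ runs has mean squared error at most $1/4$. Then $2^T\le C(\log 2N)^L$, where $C$ depends only on the network.
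\end{proposition}
\begin{proof}
Let $H$ be a parity. The mean squared error is the squared bias plus $1/N$ times the mean variance of a single run. Hence $\|G_W-H\|_2\le1/2$ and $\mathbb E\,W(x_0)^2\le N/4+9/4\le3N$.

For every history, $F_u(z)\ge c_0\exp(-\frac34z\cdot\Sigma^{-1}z)$ on $\R^L$. By the Cauchy--Schwarz inequality, the entire function
\[
\widetilde W(y)=\int W(\tanh z)\,\varphi(z-y)\,dz
\]
is therefore $O(\sqrt N)$ on each bounded subset of $\C^L$. So its Taylor polynomial of some degree $D=O(\log2N)$ approximates it within $1/4$ on $Y$.

Since $G_W(u)=\int\widetilde W\,dm_u$, every parity lies within $3/4$ in $L^2$ of the span of the functions $u\mapsto\int y^\alpha\,m_u(dy)$ with $|\alpha|\le D$. Its projection on this span has squared norm at least $7/16$. By Bessel's inequality, $\frac7{16}2^T\le(D+1)^L$.
\end{proof}

\subsection{Note on the Sources of the Method}

The probability readout is due to \cite{ENS}. The complex poles of $\tanh$ were used by Fefferman \cite{Fefferman} to show that a deterministic feedforward network is generically determined by its output. In Lemma~\ref{lem:zeros}, splitting a Laplace integral into endpoint contributions and continuing each one separately is the classical analysis of the Stokes phenomenon. The transform $T_t$ in Lemma~\ref{lem:rigid} is the Fourier--Bros--Iagolnitzer transform \cite{Sjostrand}. Its use here follows the microlocal proof of Holmgren's uniqueness theorem \cite[Sections 8.5--8.6]{Hormander}, an approach that Boman and Quinto \cite{BQ} applied to Radon transforms.

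\end{document}
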